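# On the rank-dependent order of modified Levenberg-Marquardt methods with $m$ function values per Jacobian under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou proved that the modified Levenberg-Marquardt method with a nonmonotone line search, which uses one Jacobian and two function values per full step, converges cubically under a local error bound and a Lipschitz condition on the Jacobian. We give a variant that uses one Jacobian and $m\ge2$ function values per full step. For continuously differentiable systems, all its accumulation points are stationary. If one of them is a solution satisfying the two local conditions, the whole sequence converges with an explicit R-order $p$. This order depends on $m$ and on the rank $r$ of the Jacobian at the solution, which need not be known, but not on the number of variables. It exceeds both $m+1$ and $\tau^m$, where $\tau>1$ solves $\tau^{r+1}=\tau^r+1$. For every $m\ge 2$ and $r\ge1$, we show that no deterministic or randomized method taking at most $m$ function values between consecutive Jacobians can guarantee a higher order under these conditions. The results extend to Hölder continuous Jacobians with a known exponent.

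**Keywords.** Nonlinear equations, line search, local error bound, optimal order of convergence.

**AMS subject classification.** 65H10, 65K05, 90C30.

## 1 Introduction

We study the system

$$F(x)=0,\tag{1.1}$$

where $F:R^n\to R^n$ has a continuous Jacobian $J$. Its solution set is denoted by $X$. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $F_k=F(x_k)$ and $J_k=J(x_k)$.

Yamashita and Fukushima [18] showed that, for Lipschitz continuous $J$, quadratic convergence of the Levenberg-Marquardt (LM) method requires only a local error bound, so that solutions may be nonisolated. Under the same conditions Fan [4] obtained order three by taking a second step with the same Jacobian. Zhou [21] globalized this modified method by a nonmonotone second order Armijo line search. He proved that $\liminf\|J_k^TF_k\|=0$ when $F$ and $J$ are Lipschitz continuous near a level set, and that the order remains three if the iterates converge to a solution satisfying the local conditions.

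With $m$ steps per Jacobian, order $m+1$ was proved by Fan [5] for a trust region method and by Chen and Ma [3] for a line search method. Hölderian conditions are treated in [20]. We know of no published order above $m+1$ for this budget under the error bound and a Lipschitz Jacobian alone. In the opposite direction, Castro Marín [2] proved that deterministic methods without memory have order at most $2^m$ for this budget.

In this paper we determine the best order that can be guaranteed with $m$ function values between Jacobians. It turns out to depend on the rank $r$ of the Jacobian at the solution. For integers $m\ge2$, $r\ge1$ and a number $\nu>0$, let

$$f_1=\cdots=f_{r+1}=1,\qquad f_{i+1}=f_i+\nu f_{i-r}\quad(i\ge r+1),$$

and let $p=p(m,r,\nu)$ be the spectral radius of

$$T=\begin{pmatrix}(1+\nu)f_m& f_{m+r}-f_m\\ (1+\nu)f_{m+1}& f_{m+r+1}-f_{m+1}\end{pmatrix}.\tag{1.2}$$

Suppose that the local error bound holds and that $J$ is Hölder continuous with exponent $\nu\in(0,1]$. We prove that Algorithm 1.1 below has R-order at least $p$ (Theorem 3.1). We also prove that no method with this budget guarantees more, even with memory and randomization (Theorem 4.1). The setting of [3, 4, 5, 21] is $\nu=1$, where $p$ takes the following rounded values.

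| | $m=2$ | $m=3$ | $m=4$ | $m=6$ | $m=10$ |
|---|---|---|---|---|---|
| order in [3, 4, 5, 21] | 3 | 4 | 5 | 7 | 11 |
| $r=1$ | 3.56 | 5.65 | 9.22 | 24.08 | 165.01 |
| $r=2$ | 3.41 | 4.83 | 7 | 15.26 | 70.23 |
| $r=3$ | 3.41 | 4.56 | 6 | 11.66 | 42.19 |
| $r\ge m$ | 3.41 | 4.56 | 5.65 | 7.74 | 11.83 |

The gain over $m+1$ is less than one while $m\le r$. For each fixed rank, however, $p$ grows exponentially with $m$, whatever the dimension $n$.

Several ingredients come from earlier work. King [8] and Werner [17] evaluate the derivative at a point predicted with the previous derivative, and obtain order $1+\sqrt2$ at regular roots of smoother maps. The positive root of $\tau^{n+1}=\tau^n+1$ is the classical order of the sequential secant method for nonsingular systems, provided that the steps stay in general position [12]. We avoid that proviso by combining a weighted least squares secant model, of the kind used in [6, 16], with a determinant argument familiar from stochastic regression [9]. Truncated singular value decompositions at nonisolated solutions are used in [19]. The line search is that of [21], which builds on [10].

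**Algorithm 1.1.**

> **Step 1.** Choose $x_0\in R^n$, an integer $m\ge2$, $\nu\in(0,1]$, $\mu,\theta,\sigma_1,\sigma_2,\sigma_3>0$, $\gamma,\rho\in(0,1)$, and numbers $\epsilon_k>0$ with $\epsilon=\sum_k\epsilon_k<\infty$. Put $z_0=x_0$, $P_{-1}=0$ and $k=0$.
>
> **Step 2.** Stop if $F_k=0$. Evaluate $G_k=J(z_k)$, and stop if $z_k=x_k$ and $G_k^TF_k=0$. Let $\hat P_k$ be the orthogonal projector onto the span of the right singular vectors of $G_k$ whose singular values exceed $\theta\|F_k\|^{\nu/4}$. Put $P_k=P_{k-1}$ if $\|\hat P_k-P_{k-1}\|\le1/2$, and $P_k=\hat P_k$ otherwise. Write $P_k=VV^T$, where $V$ has orthonormal columns.
>
> **Step 3.** Put $y_0=x_k$. For $i=0,\dots,m$, choose $\lambda_i\in[0,\mu\|F(y_i)\|]$ and put $y_{i+1}=y_i+Vs_i$, where $s_i$ is the least norm minimizer of
> $$\|F(y_i)+B_is\|^2+\lambda_i\|s\|^2.\tag{1.3}$$
> Here $B_0=G_kV$, and for $i\ge1$ the matrix $B_i$ minimizes
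> $$\Phi_i(B)=\frac{\|B-G_kV\|_F^2}{t_0^{2\nu}}+\sum_{j=1}^{i-1}\frac{\|Bs_j-F(y_{j+1})+F(y_j)\|^2}{t_j^{2\nu}\|s_j\|^2},\tag{1.4}$$
> where $t_j=\|F(y_j)\|$ for $j\ge1$ and $t_0=t_1+\|z_k-y_1\|$. Terms with $s_j=0$ are omitted. Stop if an evaluated $F(y_i)$ is zero. If $P_k=0$, put $y_i=x_k$ for all $i$.
>
> **Step 4.** If
> $$\|F(y_m)\|\le\rho\|F_k\|\tag{1.5}$$
> fails, go to Step 5. Otherwise put $x_{k+1}=y_m$. Put $z_{k+1}=y_{m+1}$ if $\|y_{m+1}-y_m\|\le\|F(y_m)\|^{1/2}$, and $z_{k+1}=y_m$ if not. Go to Step 6.
>
> **Step 5.** Let $d_k=-(G_k^TG_k+\mu\|F_k\|I)^{-1}G_k^TF_k$. Let $\hat d_k=y_m-x_k-d_k$ if this vector has norm at most $\|d_k\|$, and $\hat d_k=0$ otherwise. With $c_k(\alpha)=x_k+\alpha d_k+\alpha^2\hat d_k$, let $\alpha_k$ be the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ such that
> $$\|F(c_k(\alpha))\|^2\le(1+\epsilon_k)\|F_k\|^2-\alpha^2\big(\sigma_1\|d_k\|^2+\sigma_2\|\hat d_k\|^2+\sigma_3\|F_k\|^2\big).\tag{1.6}$$
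> Put $x_{k+1}=z_{k+1}=c_k(\alpha_k)$.
>
> **Step 6.** Increase $k$ by one and return to Step 2.

**Remark.** (i) Since $\epsilon_k\|F_k\|^2>0$, continuity of $F$ makes the backtracking finite. The algorithm stops only at a stationary point of $\|F\|^2$.

(ii) An iteration satisfying (1.5) evaluates $J(z_k)$ and $F(y_1),\dots,F(y_m)$, but not $F(y_{m+1})$. For $m=2$ this is the number of evaluations in [21]. The linear algebra is different: there is one singular value decomposition, and consecutive $B_i$ differ by matrices of rank at most one. Our optimality statement concerns evaluations only.

(iii) By construction,

$$\|z_k-x_k\|\le\|F_k\|^{1/2}\quad\text{for all }k.\tag{1.7}$$

Section 2 proves global convergence, with a full limit in place of the lower limit of [21]. Section 3 establishes the order $p$, and Section 4 proves the matching bound.

## 2 Global convergence

Let $\Omega=\{x:\|F(x)\|\le e^{\epsilon/2}\|F_0\|\}$.

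**Lemma 2.1.** *If Algorithm 1.1 does not stop, then $\{x_k\}\subset\Omega$ and $\{\|F_k\|\}$ converges.*

*Proof.* Both (1.5) and (1.6) give $\|F_{k+1}\|^2\le(1+\epsilon_k)\|F_k\|^2$. Hence $\|F_k\|^2\prod_{i\ge k}(1+\epsilon_i)$ is nonincreasing. The products lie in $[1,e^\epsilon]$ and tend to one. □

The following condition is implied by Assumption 2.1 of [21].

**Assumption 2.1.** $J$ is bounded and uniformly continuous on $\Omega$.

**Theorem 2.1.** *Suppose that Algorithm 1.1 does not stop.*

*(i) Every accumulation point $\tilde x$ of $\{x_k\}$ satisfies $J(\tilde x)^TF(\tilde x)=0$.*

*(ii) Under Assumption 2.1, $\lim_{k\to\infty}\|J_k^TF_k\|=0$.*

*Proof.* Both claims are immediate if $\|F_k\|\to0$, so let the limit be positive. Then $\|F_{k+1}\|/\|F_k\|\to1$. Thus, for large $k$, (1.5) fails and $G_k=J_k$. By (1.6),

$$\sigma_3\alpha_k^2\|F_k\|^2\le(1+\epsilon_k)\|F_k\|^2-\|F_{k+1}\|^2\to0,$$

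so $\alpha_k\to0$.

Write $g=J^TF$. If (i) or (ii) is false, then $\|g(x_k)\|$ is bounded away from zero on an infinite set $K$ of large indices. In case (i) we also arrange that $x_k\to\tilde x$ along $K$. In either case $J_k$ is bounded on $K$, so there are $D,\delta>0$ with

$$\|\hat d_k\|\le\|d_k\|\le D,\qquad g(x_k)^Td_k\le-\delta\qquad(k\in K).$$

Consider pairs $(k,\alpha)\in K\times[0,1]$ with $c_k([0,\alpha])\subset\Omega$. For these pairs, $g(c_k(\alpha))-g(x_k)\to0$ as $\alpha\to0$, uniformly in $k$. In case (i) this follows from uniform continuity of $g$ on bounded sets. In case (ii) it follows from Assumption 2.1, the boundedness of $F$ on $\Omega$, and the estimate $\|F(c_k(\alpha))-F_k\|\le3D\alpha\sup_\Omega\|J\|$. Consequently there is $\bar\alpha\in(0,1]$ such that $h_k(\alpha)=\|F(c_k(\alpha))\|^2$ satisfies

$$h_k'(\alpha)=2g(c_k(\alpha))^T(d_k+2\alpha\hat d_k)\le-\delta\tag{2.1}$$

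for all such pairs with $\alpha\le\bar\alpha$.

Let $\alpha'$ be the largest number in $[0,\bar\alpha]$ with $c_k([0,\alpha'])\subset\Omega$. Since $h_k'(\alpha')<0$, the curve stays in $\Omega$ slightly beyond $\alpha'$, and so $\alpha'=\bar\alpha$. Integrating (2.1) gives $h_k(\alpha)\le\|F_k\|^2-\delta\alpha$ on $[0,\bar\alpha]$. Therefore (1.6) holds for all $k\in K$ and all

$$0<\alpha\le\min\Big\{\bar\alpha,\ \frac{\delta}{(\sigma_1+\sigma_2)D^2+\sigma_3e^\epsilon\|F_0\|^2}\Big\}.$$

This contradicts $\alpha_k\to0$. □

## 3 Order of convergence

**Assumption 3.1.** $x^*\in X$, and there are $c,L>0$ such that, for all $x,y$ in a ball about $x^*$,

$$\|F(x)\|\ge c\,\mathrm{dist}(x,X),\qquad\|J(x)-J(y)\|\le L\|x-y\|^\nu.\tag{3.1}$$

Here $\nu$ is the parameter of the algorithm. For $\nu=1$ this is Assumption 3.1 of [21].

Put $J_*=J(x^*)$ and $r=\operatorname{rank}J_*$, and let $P_*$ be the orthogonal projector onto the range of $J_*^T$. If $r\ge1$, let $\sigma_*$ be the smallest positive singular value of $J_*$. A point of $X$ nearest to $x$ is denoted by $\bar x$. The letter $C$ denotes positive constants independent of $k$, and $u\asymp v$ means $u/C\le v\le Cu$.

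We begin with the recurrence behind (1.2). Put $f_i=0$ for $i\le0$.

**Lemma 3.1.** *Let $m\ge2$, $r\ge1$ and $\nu>0$.*

*(i) Suppose that $a_i=b$ for $1-r\le i\le0$ and $a_{i+1}=a_i+\nu a_{i-r}$ for $i\ge1$. Then $a_i=f_ia_1+(f_{i+r}-f_i)b$. In particular, if $a_1=(1+\nu)a$, then $(a_m,a_{m+1})^T=T(a,b)^T$.*

*(ii) The matrix $T$ is positive, and $p$ has an eigenvector $(1,b_*)^T$ with $1<b_*\le1+\nu$. If $\tau>1$ solves $\tau^{r+1}=\tau^r+\nu$, then*

$$\max\{1+m\nu,\tau^m\}\le f_{m+r+1}<p\le(1+\nu)\tau^{m+r-1}.\tag{3.2}$$

*Proof.* The two sides of the formula in (i) agree for $1-r\le i\le1$ and satisfy the same recurrence.

The sequence $f_i$ is nondecreasing, and strictly increasing from $i=r+1$ on. Hence $T$ is positive. If $0<a\le b\le(1+\nu)a=a_1$, then $\{a_i\}$ is positive and nondecreasing, so

$$a_m<a_{m+1}\le(1+\nu)a_m.$$

Thus $T$ preserves the cone $\{a\le b\le(1+\nu)a\}$. By the power method the Perron vector lies in this cone, and the strict inequality gives $b_*>1$. It follows that

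$$f_{m+r+1}=f_{m+r}+\nu f_m<p=(1+\nu)f_m+(f_{m+r}-f_m)b_*\le(1+\nu)f_{m+r}.$$

Finally, induction gives $f_{r+1+i}\ge1+i\nu$ and $\tau^{i-r-1}\le f_i\le\tau^{i-1}$ for $i\ge1$. □

Part (i) of the next lemma is essentially due to Behling and Iusem [1].

**Lemma 3.2.** *Let Assumption 3.1 hold.*

*(i) Every $w\in X$ near $x^*$ satisfies $\operatorname{rank}J(w)\le r$. If $r=0$, then $F$ vanishes near $x^*$.*

*(ii) Let $r\ge1$. There is a neighbourhood of $x^*$ such that the following holds for every $x$ in it and every $V$ with orthonormal columns and $\|VV^T-P_*\|\le3/4$. The matrix $V$ has $r$ columns, $\|J_*Vs\|\ge\sigma_*\|s\|/2$ for all $s$, and there is*

$$w\in X\cap(x+\operatorname{range}V)\quad\text{with}\quad\|x-w\|\le4\|F(x)\|/\sigma_*.$$

*Proof.* Let the columns of $U$ be an orthonormal basis of the range of $J_*$. For $x$ near $x^*$, (3.1) gives

$$\|(I-UU^T)F(x)\|\le\|F(x)-F(\bar x)-J_*(x-\bar x)\|\le L(2\|x-x^*\|)^\nu\|x-\bar x\|\le\tfrac12\|F(x)\|.$$

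Hence $F$ and $U^TF$ have the same zeros near $x^*$, and $F=0$ there if $r=0$. The Jacobian of $U^TF$ has full row rank near $x^*$, so $X$ is locally a $C^1$ manifold of dimension $n-r$. Since $J(w)$ vanishes on its tangent space at $w$, (i) follows.

Orthogonal projectors at distance less than one have equal rank. Moreover $\|(I-P_*)Vs\|\le3\|s\|/4$, so $\|P_*Vs\|\ge\|s\|/2$ and $\|J_*Vs\|\ge\sigma_*\|s\|/2$. Thus $M=U^TJ_*V$ is invertible with $\|M^{-1}\|\le2/\sigma_*$. For $x$ near $x^*$, uniformly in $V$, the map

$$s\mapsto s-M^{-1}U^TF(x+Vs)$$

has Lipschitz constant at most $1/2$ on the ball $\|s\|\le4\|F(x)\|/\sigma_*$ and maps this ball into itself. Its fixed point gives $w=x+Vs$. □

In the next two lemmas we assume that Assumption 3.1 holds, that $r\ge1$, and that iteration $k$ does not stop.

**Lemma 3.3.** *If $x_k$ is close enough to $x^*$, then $\|\hat P_k-P_*\|\le1/4$ and $\|P_k-P_*\|\le3/4$.*

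*Proof.* By (1.7) and (3.1), $\|G_k-J(\bar x_k)\|\le C\|F_k\|^{\nu/2}$. Since $\operatorname{rank}J(\bar x_k)\le r$, all singular values of $G_k$ after the $r$th are below $\theta\|F_k\|^{\nu/4}$. As $x_k\to x^*$ we have $G_k\to J_*$, so the first $r$ singular values are above this threshold. Thus $\hat P_k$ is the spectral projector for the $r$ largest eigenvalues of $G_k^TG_k$, and it tends to $P_*$. The second bound follows from $\|P_k-\hat P_k\|\le1/2$. □

For the analysis, put $t_{m+1}=\|F(y_{m+1})\|$ and $t_j=t_0$ for $j<0$.

**Lemma 3.4.** *Let $x_k$ be close enough to $x^*$, and let $w$ be given by Lemma 3.2 for $x_k$ and the matrix $V$ of Step 2. Then $\|y_i-w\|\asymp\|F(y_i)\|$ for $0\le i\le m+1$, and $\|s_i\|\asymp\|F(y_i)\|$ for $0\le i\le m$. Furthermore,*

$$t_1\le C(\|z_k-w\|+\|F_k\|)^\nu\|F_k\|,\qquad t_0\asymp t_1+\|z_k-w\|,\tag{3.3}$$

*and for $1\le i\le m$,*

$$t_{i+1}\le Ct_0^\nu t_i\le t_i,\tag{3.4}$$

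$$t_{i+1}\le Ct_1\prod_{j=1}^it_{j-r}^\nu.\tag{3.5}$$

*Proof.* Put $A=J(w)V$. Since $w$ is close to $x^*$, the singular values of $A$ lie in $[\sigma_*/4,C]$.

We first consider a single step. Let $y=w+Vh$ with $\|h\|\le\delta$, and let $\|B-A\|\le\delta$, where $\delta>0$ is small and independent of $k$. Then $B^TA$ and $B^TB$ have uniformly bounded inverses, and $F(y)=Ah+R$ with $\|R\|\le L\|h\|^{1+\nu}$. For $0\le\lambda\le\mu\|F(y)\|$, the step $s=-(B^TB+\lambda I)^{-1}B^TF(y)$ therefore satisfies $\|s\|\asymp\|h\|\asymp\|F(y)\|$. Its normal equations can be written as

$$B^TA(h+s)=-B^T\big((B-A)s+R\big)-\lambda s.$$

Hence

$$\|y+Vs-w\|\le C\big(\|(B-A)s\|+\|F(y)\|^\nu\|s\|\big).\tag{3.6}$$

We have $\|B_0-A\|\le L\|z_k-w\|^\nu$, and $\|z_k-w\|\le C\|F_k\|^{1/2}$ by (1.7). So (3.6) applies to $y_0$ and gives the first part of (3.3). The second part follows from $\|y_1-w\|\asymp t_1$. In particular, $t_0\to0$ as $x_k\to x^*$.

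Now let $1\le i\le m$. Suppose that $y_1,\dots,y_i$ are within $\delta$ of $w$ and that $t_0\ge t_1\ge\dots\ge t_i$, as is the case for $i=1$. The steps $s_1,\dots,s_{i-1}$ are nonzero because $\|s_j\|\asymp t_j>0$. Put

$$v_j=\frac{s_j}{\|s_j\|},\qquad W_i=t_0^{-2\nu}I+\sum_{j=1}^{i-1}t_j^{-2\nu}v_jv_j^T\in R^{r\times r}.$$

By (3.1) and (3.3),

$$\|A-G_kV\|_F\le Ct_0^\nu,\qquad\|As_j-F(y_{j+1})+F(y_j)\|\le Ct_j^\nu\|s_j\|\quad(1\le j<i).$$

Thus $\Phi_i(A)\le C$. Since $B_i$ minimizes the quadratic $\Phi_i$, we also have $\Phi_i(A)=\Phi_i(B_i)+\|(B_i-A)W_i^{1/2}\|_F^2$. It follows that, for all $v\in R^r$,

$$\|(B_i-A)v\|\le C(v^TW_i^{-1}v)^{1/2}\le Ct_0^\nu\|v\|.$$

Hence (3.6) applies to $y_i$ and $B_i$, and gives

$$\|y_{i+1}-w\|\le Ct_i\big(v_i^TW_i^{-1}v_i+t_i^{2\nu}\big)^{1/2}\le Ct_0^\nu t_i.\tag{3.7}$$

For small $t_0$ this proves (3.4) and completes the induction.

It remains to prove (3.5). Since $\det W_{i+1}/\det W_i=1+t_i^{-2\nu}v_i^TW_i^{-1}v_i$, the first inequality in (3.7) yields

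$$t_{i+1}\le Ct_i^{1+\nu}(\det W_{i+1}/\det W_i)^{1/2}.$$

Multiplying these inequalities, we obtain

$$t_{i+1}\le Ct_1\Big(\prod_{j=1}^it_j^\nu\Big)\Big(\frac{\det W_{i+1}}{\det W_1}\Big)^{1/2}.\tag{3.8}$$

Let $Q$ be the $r\times i$ matrix with columns $(t_0/t_j)^\nu v_j$. The quotient of determinants equals $\det(I+Q^TQ)$, which is the sum of all principal minors of $Q^TQ$, the empty minor being one. Minors of size greater than $r$ vanish. By Hadamard's inequality and $t_0\ge t_1\ge\dots\ge t_i$,

$$\frac{\det W_{i+1}}{\det W_1}\le2^i\prod_{j=\max\{1,i-r+1\}}^i(t_0/t_j)^{2\nu}.$$

Substitution in (3.8) replaces the last $\min\{i,r\}$ factors $t_j^\nu$ by $t_0^\nu$. This is (3.5). □

**Theorem 3.1.** *Suppose that Algorithm 1.1 does not stop and that $\{x_k\}$ has an accumulation point $x^*$ satisfying Assumption 3.1. Then $r\ge1$, $x_k\to x^*$, and (1.5) holds for all large $k$. With $p=p(m,r,\nu)$, there are $C,c_0>0$ such that*

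$$\|x_k-x^*\|\le C\exp(-c_0p^k).\tag{3.9}$$

*In addition,*

$$\|x_{k+1}-x^*\|=o\big(\|x_k-x^*\|^{f_{m+r+1}}\big).\tag{3.10}$$

*Proof.* If $r=0$, the algorithm would stop by Lemma 3.2. So $r\ge1$.

By Lemma 3.4, $t_m\le t_1\le C\|F_k\|^{1+\nu/2}$ and $\|y_{m+1}-y_m\|\le Ct_m$ when $x_k$ is near $x^*$. Hence there is a ball $N$ about $x^*$, on which Lemmas 3.3 and 3.4 apply, such that $x_k\in N$ implies (1.5) and

$$z_{k+1}=y_{m+1},\qquad\|F_{k+1}\|\le\tfrac12\|F_k\|,\qquad\|x_{k+1}-x_k\|\le C_1\|F_k\|.$$

Choose $k_0$ so that $N$ contains the ball of radius $2C_1\|F_{k_0}\|$ about $x_{k_0}$. By induction, all later iterates lie in $N$ and form a Cauchy sequence. Its limit is $x^*$.

Lemma 3.3 gives $\|\hat P_k-\hat P_l\|\le1/2$ for $k,l\ge k_0$. So $P_k$ changes at most once from iteration $k_0$ on, and eventually equals a fixed projector $P$. The later iterates lie in one translate of $\operatorname{range}P$, and this translate contains their limit $x^*$. Since $J_*$ is injective on $\operatorname{range}P$, the point $x^*$ is an isolated zero of $F$ in the translate. Thus $w=x^*$ in Lemma 3.4 for all large $k$.

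Put $e_k=\|x_k-x^*\|$ and $\beta_k=\|z_k-x^*\|$. Then $e_{k+1}\asymp t_m$ and $\beta_{k+1}\asymp t_{m+1}$, so (3.4) gives $\beta_k=o(e_k)$. By (3.3),

$$t_1\le Ce_k^{1+\nu},\qquad t_0\le C(\beta_k+e_k^{1+\nu}).\tag{3.11}$$

The recurrence in Lemma 3.1 is equivalent to $a_{i+1}=a_1+\nu\sum_{j=1}^ia_{j-r}$. Take $a_1=-\log t_1$ and $b=-\log t_0$. Induction in (3.5) then shows that

$$t_i\le C\exp(-a_i)=Ct_1^{f_i}t_0^{f_{i+r}-f_i},\qquad1\le i\le m+1.\tag{3.12}$$

We have $t_0=o(e_k)$, $f_{m+r}>f_m$ and $\nu f_m+f_{m+r}=f_{m+r+1}$. So the case $i=m$ proves (3.10).

Finally, put $E_k=\max\{e_k,\beta_k^{1/b_*}\}$, which tends to zero. Since $b_*\le1+\nu$, (3.11) gives $t_1\le CE_k^{1+\nu}$ and $t_0\le CE_k^{b_*}$. By (3.12) and $T(1,b_*)^T=p(1,b_*)^T$,

$$e_{k+1}\le CE_k^p,\qquad\beta_{k+1}\le CE_k^{pb_*}.$$

Hence $E_{k+1}\le CE_k^p$ for large $k$, which implies (3.9). □

For $m=2$ and $\nu=1$, the case of [21], (3.10) reads $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|^3)$. In this case $p=(3+\sqrt{17})/2$ for $r=1$ and $p=2+\sqrt2$ for $r\ge2$. By (3.2), the exponents in (3.9) and (3.10) both grow like $\tau^m$ for fixed $r$ and $\nu$.

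## 4 Optimality of the order

In this section a *method* is a procedure that evaluates either $F$ or $J$ at each of the points $\zeta_1,\zeta_2,\dots$. Before its $(k+1)$st Jacobian evaluation it announces an approximation $x_k$. The points, the types of the evaluations and the approximations are arbitrary Borel functions of all earlier answers and of a random seed independent of $F$. A method that stops is regarded as continuing with dummy Jacobian evaluations and repeating its last approximation.

A run has *type $m$* if it contains infinitely many Jacobian evaluations and, with finitely many exceptions, at most $m$ evaluations of $F$ between two consecutive ones. The runs in Theorem 3.1 have type $m$.

We test all methods on one Gaussian random map. Gaussian measures were used for scalar zero finding by Novak, Ritter and Woźniakowski [11]. Our use of bump functions to bound conditional variances follows the theory of local nondeterminism [13].

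Until the proof of Theorem 4.1, let $n=r$. Fix $\nu\in(0,1]$, $\nu'>\nu$ and $\eta\in(0,1)$, and put $S=1+\nu'+r/2$. Let $\Gamma:R^r\to R^r$ have independent components, each of the form

$$\sum_{h\in Z^r}(1+\|h\|)^{-S}\big(\xi_h\cos h^Tx+\xi_h'\sin h^Tx\big),\tag{4.1}$$

with independent standard normal coefficients. Let $Y$ be the sum of $\sup\|\Gamma\|$, $\sup\|\Gamma'\|$ and the $\nu$-Hölder seminorm of $\Gamma'$.

We claim that $\mathbb EY<\infty$. By the Salem-Zygmund inequality [7, Chapter 6], a centred Gaussian trigonometric polynomial of degree at most $N$ and pointwise variance at most $v^2$ has expected supremum norm at most $C_rv\sqrt{\log(N+2)}$. For the part $\Gamma_l$ of $\Gamma$ with $2^l\le1+\|h\|<2^{l+1}$, this gives

$$\mathbb E\sup\|D^i\Gamma_l\|\le C\sqrt{l+1}\,2^{l(i-1-\nu')},\qquad i=0,1,2.$$

The $\nu$-Hölder seminorm of $\Gamma_l'$ is at most $2^{1+l\nu}\sup\|D\Gamma_l\|+2^{l(\nu-1)}\sup\|D^2\Gamma_l\|$. Summing over $l$ proves the claim.

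Choose $\kappa>0$ with $\kappa(2+2/\eta)\mathbb EY\le\eta$, and define

$$F(x)=x+\kappa\Gamma(x).\tag{4.2}$$

Fix a method and the value of its seed. By periodicity of $\Gamma$, we may assume that every $\zeta_j$ lies in $[-\pi,\pi]^r$. By inserting evaluations whose answers are ignored, we may also assume that each Jacobian evaluation is immediately preceded by at least $m$ evaluations of $F$. A run of type $m$ then eventually has exactly $m$ evaluations of $F$ between Jacobians.

Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ answers, and put

$$\mathcal E=\{\kappa Y\le\eta/2\}\cap\{\kappa\,\mathbb E(Y\mid\mathcal F_j)\le1/2\text{ for all }j\ge0\}.$$

The inequalities of Markov and Doob give $\mathbb P(\mathcal E)\ge1-\eta$. On $\mathcal E$ we have $\|J-I\|\le1/2$ everywhere, so $F$ has a unique zero $x^*$, and

$$\|x^*\|\le\eta/2,\qquad\tfrac12\|x-x^*\|\le\|F(x)\|\le\tfrac32\|x-x^*\|.\tag{4.3}$$

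The constants in the next two lemmas depend only on $r$, $\nu'$ and $\kappa$.

**Lemma 4.1.** *Given $\mathcal F_j$, the vector $F(y)$ is normal, with a mean $M_j(y)$ and a covariance of the form $\varsigma_j(y)^2I$. Let $\|y\|\le1$ and $0<R\le1/2$. Let $g$ be a smooth real function that vanishes outside the ball of radius $R$ about $y$ and satisfies $\|D^ig\|\le KR^{-i}$ for $0\le i\le\lceil S\rceil$. Suppose that, for each $i\le j$, $g(\zeta_i)=0$ if $F$ was evaluated at step $i$, and $\nabla g(\zeta_i)=0$ if $J$ was. Then*

$$\varsigma_j(y)\ge c_1|g(y)|R^{1+\nu'}/K.$$

*Proof.* Values and first partial derivatives of (4.1) are linear forms $\langle\xi,\phi\rangle$ in the coefficient sequence $\xi$, with $\phi\in\ell^2$. Conditioning on finitely many such forms leaves a Gaussian law. Under this law the standard deviation of $\langle\xi,\phi\rangle$ is the distance from $\phi$ to the span of the observed forms. By induction the same holds for adaptive observations, since the next evaluation is fixed once the earlier answers are given (see also [14, Chapter 6]). The components of $\Gamma$ are independent and are observed through the same forms. This proves the first assertion.

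Write the periodic extension of $g$ in the form (4.1), with the coefficient sequence $\xi_g$ given by its Fourier series. Then $\xi_g$ is orthogonal to all observed forms, so $\varsigma_j(y)\ge\kappa|g(y)|/\|\xi_g\|_{\ell^2}$. The norm $\|\xi_g\|_{\ell^2}$ is equivalent to the periodic Sobolev norm of $g$ of order $S$. The Sobolev norms of orders $i=0$ and $i=\lceil S\rceil$ are at most $CKR^{r/2-i}$. Hölder's inequality for the Fourier coefficients therefore gives

$$\|\xi_g\|_{\ell^2}\le CKR^{r/2-S}=CKR^{-1-\nu'}.\qquad\square$$

For $j\ge1$, let $\iota(j)$ be the index of the last evaluation of $F$ before step $j$. If step $j-1$ evaluates $F$, let $\ell(j)$ be the larger of the following two indices:

- that of the last Jacobian evaluation before step $j$;
- that of the $(r+1)$st most recent evaluation of $F$ before step $j$.

Otherwise put $\ell(j)=\iota(j)$. Indices that do not exist are taken to be zero. In all cases $\ell(j)\le\iota(j)<j$. For $0<\omega\le1/4$, define

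$$\Delta_0=1,\qquad\Delta_j=\omega^j\Delta_{\iota(j)}\Delta_{\ell(j)}^{\nu'}.\tag{4.4}$$

By induction, $\Delta_j\le\omega\Delta_{j-1}$. This is clear if $\iota(j)=j-1$. If step $j-1$ evaluates $J$, it follows from $\ell(j)=\iota(j)=\iota(j-1)\ge\ell(j-1)$.

Choose an affine hyperplane $H_j$ containing $\zeta_j$. If step $j$ evaluates $F$, require $H_j$ to contain also the $r-1$ preceding points at which $F$ was evaluated, as far as they exist. This is possible because any $r$ points of $R^r$ lie in a hyperplane. If step $j$ is the $(k+1)$st Jacobian evaluation, let $H_j'$ be a hyperplane through $x_k$. Otherwise put $H_j'=H_j$. We make these choices $\mathcal F_{j-1}$-measurably, and note that $\Delta_j$ is $\mathcal F_{j-1}$-measurable too.

**Lemma 4.2.** *For almost every outcome in $\mathcal E$, there is $\omega\in(0,1/4]$ such that*

$$\operatorname{dist}(x^*,H_j\cup H_j')\ge\Delta_j\quad\text{for all }j\ge1.\tag{4.5}$$

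*Proof.* Fix a small $\omega$. We bound the probability that $\mathcal E$ occurs and that (4.5) fails for the first time at $j$.

In each of $H_j$ and $H_j'$, take a cubic lattice of spacing $\Delta_j/\sqrt r$. For $r=1$ the lattice is a single point. On the event in question, some lattice point $y$ has $\|y-x^*\|\le2\Delta_j$. It then satisfies $\|F(y)\|\le3\Delta_j$ by (4.3), and also

$$\|y\|\le1,\qquad\operatorname{dist}(y,H_i)\ge\Delta_i/2\quad(1\le i<j).\tag{4.6}$$

Condition (4.6) is determined by $\mathcal F_{j-1}$. Writing $\iota=\iota(j)$ and $\ell=\ell(j)$, we claim that it implies

$$\varsigma_{j-1}(y)\ge\varsigma:=c_2\Delta_\iota\Delta_\ell^{\nu'}=c_2\omega^{-j}\Delta_j.\tag{4.7}$$

To prove this, fix a smooth function $\chi$ equal to one for $\|x\|\le1/2$ and to zero for $\|x\|\ge1$.

Suppose first that step $j-1$ evaluates $F$. Let $R=\Delta_\ell/2$, let $\varphi$ be the signed distance to $H_{j-1}$, and put

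$$g(x)=\chi((x-y)/R)\,\varphi(x).$$

By (4.6), $g$ and $\nabla g$ vanish at $\zeta_i$ for $i\le\ell$. The steps $\ell<i<j$ all evaluate $F$, and there are at most $r$ of them. Their points therefore lie in $H_{j-1}$, where $g=0$. Lemma 4.1 applies with $K=C(R+|\varphi(y)|)$ and gives

$$\varsigma_{j-1}(y)\ge C^{-1}R^{\nu'}\min\{R,|\varphi(y)|\}.$$

Both $R$ and $|\varphi(y)|$ are at least $\Delta_\iota/2$, so (4.7) follows.

Suppose next that step $j-1$ evaluates $J$, so that $\ell=\iota=j-2$. Take $R=\Delta_\iota/2$ if $\|\zeta_{j-1}-y\|\le\Delta_\iota/4$, and $R=\Delta_\iota/4$ otherwise. Then $g(x)=\chi((x-y)/R)$ has zero gradient at $\zeta_{j-1}$, and it vanishes with its gradient at all earlier points. Lemma 4.1 again gives (4.7). For $j=1$, use the same $g$ with $R=1/2$. This proves the claim.

Let $\omega\le c_2$, so that $\varsigma\ge\Delta_j$. We work on the $\mathcal F_{j-1}$-measurable event $\kappa\,\mathbb E(Y\mid\mathcal F_{j-1})\le1/2$, which contains $\mathcal E$. There the map $y\mapsto M_{j-1}(y)-y$ has Lipschitz constant at most $1/2$. Thus $M_{j-1}$ has a zero $\hat x$, and $\|M_{j-1}(y)\|\ge\|y-\hat x\|/2$.

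The density at $u$ of a normal vector with mean $M$ and covariance $v^2I$ is at most $C(v+\|u-M\|)^{-r}$. For $\|u\|\le3v$, this is at most $C(v+\|M\|)^{-r}$ with a larger constant. Hence, for every $y$ satisfying (4.6),

$$\mathbb P\big(\|F(y)\|\le3\Delta_j\mid\mathcal F_{j-1}\big)\le\frac{C\Delta_j^r}{(\varsigma+\|y-\hat x\|)^r}.$$

The two lattices have dimension $r-1$ and spacing at most $\varsigma$. Comparison with an integral bounds the sum of the right-hand side over both of them by

$$C\Delta_j^r\Delta_j^{-(r-1)}\varsigma^{-1}\le C\omega^j.$$

Summing over $j$, the probability that $\mathcal E$ occurs and (4.5) fails is at most $C\omega$. Letting $\omega\to0$ along a sequence proves the lemma. □

**Theorem 4.1.** *Let $m\ge2$, $1\le r\le n$, $\nu\in(0,1]$, $q>p(m,r,\nu)$ and $\eta\in(0,1)$. There is a random continuously differentiable map $F:R^n\to R^n$ such that, for every method, the following statements hold together with probability at least $1-\eta$.*

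*(a) $X$ is nonempty, $\operatorname{dist}(0,X)\le\eta$, $J$ has rank $r$ everywhere, and (3.1) holds on all of $R^n$ with $c=1/2$ and $L=1$.*

*(b) If the run has type $m$, then $\operatorname{dist}(x_k,X)\ge\exp(-q^k)$ for all large $k$.*

*Consequently, for every method there is a fixed map satisfying (a) for which (b) holds with probability at least $1-\eta$ over the seed.*

*Proof.* By continuity of the spectral radius, choose $\nu'>\nu$ with $p'=p(m,r,\nu')<q$. Let $T'$ be the matrix (1.2) for $\nu'$.

First let $n=r$, take the map (4.2), and fix the seed. Statement (a) holds on $\mathcal E$. Consider an outcome in $\mathcal E$ for which (4.5) holds with some $\omega$, and suppose that the run has type $m$. Define

$$u_0=1,\qquad u_j=u_{\iota(j)}+\nu'u_{\ell(j)}.$$

For $N\ge1$, put $\Lambda=N\log(1/\omega)/\nu'$. Induction in (4.4) gives $\Lambda-\log\Delta_j\le\Lambda u_j$ for $0\le j\le N$. In particular,

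$$-\log\Delta_N\le Nu_N\log(1/\omega)/\nu'.\tag{4.8}$$

Let step $j$ be a sufficiently late Jacobian evaluation. The next one is then step $j+m+1$. The definitions of $\iota$ and $\ell$ give

$$u_{j+1}=(1+\nu')u_{j-1},\qquad u_{j+i+1}=u_{j+i}+\nu'u_{j+\max\{i-r,0\}}\quad(1\le i\le m).$$

By Lemma 3.1(i),

$$(u_{j+m},u_{j+m+1})^T=T'(u_{j-1},u_j)^T.$$

Since $T'$ is positive, the index $N$ of the $(k+1)$st Jacobian evaluation satisfies $N=O(k)$ and $u_N=O(p'^k)$. As $x_k\in H_N'$, (4.5) and (4.8) yield

$$\|x_k-x^*\|\ge\Delta_N\ge\exp(-Ckp'^k)\ge\exp(-q^k)$$

for large $k$, with $C$ depending on the outcome. We have $\mathbb P(\mathcal E)\ge1-\eta$ for every seed, and the law of $F$ does not depend on the method. Integrating over the seed proves the first assertion for $n=r$.

For $n>r$, apply (4.2) to the first $r$ variables and append $n-r$ zero components. A method for this map induces a method for (4.2) with the same sequence of evaluation types. On $\mathcal E$ the solution set is $\{x^*\}\times R^{n-r}$, so (a) and (b) carry over. The last assertion follows from Fubini's theorem. □

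Theorems 3.1 and 4.1 identify $p(m,r,\nu)$ as the highest R-order that can be guaranteed under Assumption 3.1 at rank $r$ by runs of type $m$. This answers, for that class, a maximal order question of the kind studied by Traub [15]. The lower bound makes no claim for smoother classes of maps, or for methods that use $m$ function values per Jacobian only on average.
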